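# On the oracle complexity of the row-sufficient extended linear complementarity problem and of nonconvex approachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreani and Martínez proved that, under Gowda's extended row-sufficiency property, a feasible extended linear complementarity problem is solved by every stationary point of a quartic merit function. They conjectured that this leads to efficient methods. Here efficiency is measured by the number of calls to a separation oracle for the polyhedron, which may have exponentially many facets. For feasible problems with integer data and this property, an exact solution is found with polynomially many calls. Without the property, $2^n-1$ calls can be necessary for $n$ complementary pairs.

The proof rests on a cutting plane theorem for nonconvex sets. That theorem also shows that every closed set in $\mathbb R^d$ satisfying Blackwell's approachability condition is reached within $\varepsilon$ by a convex combination of $O(d\log(d/\varepsilon))$ adaptively requested responses of norm at most one. For small $\varepsilon$ this is optimal among deterministic procedures, even for convex sets. As an application, exact information-value-free coarse correlated equilibria of finite games with rational payoffs are found with polynomially many expected-payoff queries. These bounds count oracle calls. Polynomial running time is not claimed.

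*AMS classification:* 90C33; 90C60; 91A26

*Keywords:* Complementarity; Row sufficiency; Oracle complexity; Approachability

## 1. Introduction

The extended linear complementarity problem (XLCP) is due to Mangasarian and Pang [1]. Its data are matrices $M,N\in\mathbb R^{m\times n}$ and a polyhedron $\mathcal C=\{w\in\mathbb R^m\mid Aw\ge b\}$, and it asks for $x,y\in\mathbb R^n$ with

$$Mx-Ny\in\mathcal C,\qquad x,y\ge0,\qquad \langle x,y\rangle=0. \tag{1}$$

The problem is *feasible* if the first two conditions can be met. (Unmarked norms are Euclidean, $\circ$ is the componentwise product, and $\mathbf 1$ is the vector of ones.)

Andreani and Martínez [2] studied the reformulation

$$\text{minimize }\ \langle x,y\rangle^2+\rho\|AMx-ANy-b-z\|^2\quad\text{subject to }\ x,y,z\ge0, \tag{2}$$

where $\rho>0$. They proved that its stationary points solve a feasible XLCP whenever Gowda's *extended row-sufficiency property* [3] holds:

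$$w=A^T\lambda,\quad\lambda\ge0,\quad (M^Tw)\circ(N^Tw)\le0\quad\Longrightarrow\quad (M^Tw)\circ(N^Tw)=0. \tag{3}$$

On this basis they conjectured that local methods could solve such problems efficiently.

General results on stationary points give little support to a worst-case version of this conjecture. Ye's algorithm [4] is polynomial in the reciprocal of the tolerance, hence exponential in the number of digits. Continuous local search can require exponentially many evaluations [5], and finding a stationary point of a quadratic on a box is complete for the class CLS [6]. For square sufficient matrices, the bounds of Refs. [7,8] depend on a handicap parameter. Since Eq. (3) covers all P-matrix linear complementarity problems, a polynomial-time algorithm would settle a long-standing open question.

We ask how much *information about $\mathcal C$* is needed to solve Eq. (1). A separation oracle receives a rational point and returns a violated row of $Aw\ge b$, if there is one. A *procedure* is a deterministic method that may compute freely between calls. The evident procedure solves one linear program for each of the $2^n$ complementary patterns.

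Suppose that the data are integers of absolute value at most $H$. We prove that, under Eq. (3), $O(n^3\log(2mnH))$ linear programs suffice, however many rows $A$ has. Hence polynomially many oracle calls suffice (Theorem 2.3). No monotonicity, boundedness or nondegeneracy is assumed.

The argument applies to much more general nonconvex sets (Theorems 2.1 and 2.2), and it has two further consequences.

The first concerns Blackwell's approachability condition [9]. His averaging rule applies to any closed set satisfying the condition and uses $O(\varepsilon^{-2})$ responses. When the weights may be chosen afterwards, the "ellipsoid against hope" method [10,11] achieves a logarithmic dependence on $\varepsilon$, but it relies on convex duality. Theorem 2.4 gives the optimal logarithmic bound without convexity. We know of no earlier logarithmic bound for general nonconvex targets.

The second concerns coarse correlated equilibria in which every player has regret exactly zero, called *information-value-free*. Anagnostides and Zheng [12] approximate them in time polynomial in $1/\varepsilon$. At high precision, they show that the problem lies in CLS and is as hard as the P-matrix problem, and they conjecture that it is CLS-complete. We prove that polynomially many expected-payoff queries determine an exact equilibrium (Theorem 2.5). Thus the conjecture cannot be proved by a black-box reduction.

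Like the polynomial query bound for contraction maps in Ref. [13], these results leave running time open. They give nothing new for an XLCP whose polyhedron is given by a short explicit list of inequalities.

Several ingredients are classical. The oracle of Definition 2.1 expresses the tangency condition of viability theory [14]. The volume arguments descend from the center of gravity method (see Ref. [15]) and from the method of simplices of Yamnitsky and Levin [16]. Laplace transforms of convex bodies also underlie the entropic barrier [17]. The new step is to minimize such a transform over the nonconvex set. The multiplier at the minimizer is then both a legitimate query and a center of gravity.

## 2. Main results

Let $S\subset\mathbb R^d$ be closed. A vector $u$, possibly zero, is a (proximal) *normal* to $S$ at $s\in S$ if, for some $\kappa\ge0$,

$$\langle u,s'-s\rangle\le\kappa\|s'-s\|^2\qquad\text{for all }s'\in S.$$

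We use three facts that follow from this definition and Taylor's formula.

- **(N1)** If $u$ is a normal at $s$ and $s+tv\in S$ for all small $t>0$, then $\langle u,v\rangle\le0$.
- **(N2)** If $s$ is a local minimizer on $S$ of a $C^2$ function $F$, then $-\nabla F(s)$ is a normal at $s$.
- **(N3)** Each block of a normal to a Cartesian product is a normal to the corresponding factor.

**Definition 2.1.** Let $S\subset\mathbb R^d$ be closed, with $0\in S$, and let $E\subset S$. Suppose that $\|c\|=1$, $T>0$, $0<\gamma\le1$ and $\langle c,s\rangle\le T$ on $S$. A *direction oracle* receives $s\in S\setminus E$ and a normal $u$ to $S$ at $s$. It returns $h\ne0$ such that

$$\langle u,h\rangle\le0,\qquad \langle c,h\rangle\ge\gamma\|h\|. \tag{4}$$

The sets and constants are known to the procedure. Informally, the oracle shows how to advance in the direction $c$ without leaving $S$, until $E$ is reached. Its answers need not depend continuously on the query. For $0<\varepsilon\le T$, put

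$$\Gamma=\frac{dT}{\gamma\varepsilon}\ge1 .$$

We need the following form of Grünbaum's inequality [18]: *for a log-concave probability density on $\mathbb R^d$, every closed half-space containing the mean has probability at least $1/e$.*

**Theorem 2.1.** *There is a procedure that makes at most $6d\ln(4\Gamma)$ calls to a direction oracle and returns a point $s\in E$ and a nonnegative combination $v$ of the answers such that $\|s-v\|\le\varepsilon$.*

**Proof.** Let $K_k$ be the convex cone generated by the first $k$ answers $h_1,\dots,h_k$, with $K_0=\{0\}$. Let $\mathbb B$ be the unit ball, put $\beta=8d\Gamma/\varepsilon$, and define

$$Q_k=\{\ell\in\mathbb B\mid\langle\ell,h_j\rangle\le0,\ j=1,\dots,k\},\qquad
\Psi_k(s)=\frac1{\operatorname{vol}\mathbb B}\int_{Q_k}e^{\beta\langle\ell,s\rangle}\,d\ell .$$

We first bound $\Psi_k$ from below on $S$. Fix $s\in S$, let $v$ be its projection on $K_k$, and put $r=\|s-v\|$. Let $\ell_0=(s-v)/r$ if $r>0$, and $\ell_0=0$ otherwise. Then $\ell_0\in Q_k$ and $\langle\ell_0,s\rangle=r$.

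By Eq. (4), $Q_k$ contains the ball with center $-c/2$ and radius $\gamma/2$. Put $\tau=1/(\beta T)\le1/8$. By convexity, $Q_k$ also contains the ball with center $(1-\tau)\ell_0-\tau c/2$ and radius $\tau\gamma/2=(4\Gamma)^{-2}$. Jensen's inequality on this ball gives

$$\Psi_k(s)\ge(4\Gamma)^{-2d}\exp\big(\beta(1-\tau)r-\beta\tau T/2\big).$$

Therefore, with $L=2d\ln(4\Gamma)+1/2$,

$$\ln\Psi_k(s)\ge\frac\beta2\operatorname{dist}(s,K_k)-L\qquad\text{for all }s\in S. \tag{5}$$

Since $L\le4d\Gamma=\beta\varepsilon/2$, it follows that

$$s\in S,\quad\Psi_k(s)\le1\quad\Longrightarrow\quad\operatorname{dist}(s,K_k)\le\varepsilon. \tag{6}$$

For such an $s$, its projection $v$ satisfies $\gamma\|v\|\le\langle c,v\rangle\le T+\varepsilon$. So $\{s\in S\mid\Psi_k(s)\le1\}$ is compact. It contains $0$, and hence $\Psi_k$ has a minimizer $s_k$ on $S$.

The procedure is as follows. If $s_k\in E$, it returns $s_k$ and its projection on $K_k$, which is a correct output by Eq. (6). Otherwise, let $\bar\ell$ be the mean of the probability density on $Q_k$ proportional to $e^{\beta\langle\ell,s_k\rangle}$. We have

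$$\nabla\ln\Psi_k(s_k)=\beta\bar\ell .$$

By (N2), $-\bar\ell$ is a normal to $S$ at $s_k$. The procedure submits $(s_k,-\bar\ell)$ and receives $h_{k+1}$, with $\langle\bar\ell,h_{k+1}\rangle\ge0$.

The density is log-concave, and the half-space $\{\ell\mid\langle\ell,h_{k+1}\rangle\ge0\}$ contains its mean. This half-space has probability at least $1/e$, and its boundary has probability zero. Thus

$$\Psi_{k+1}(s_{k+1})\le\Psi_{k+1}(s_k)\le(1-1/e)\,\Psi_k(s_k).$$

After $k$ calls, Eq. (5) gives $e^{-L}\le\Psi_k(s_k)\le(1-1/e)^k$. Hence $k\le2.2L\le6d\ln(4\Gamma)$. $\square$

At the price of more calls, the integrals can be replaced by least squares problems.

**Theorem 2.2.** *The output of Theorem 2.1 can be obtained in $O(d^4\log(2\Gamma))$ iterations. Apart from elementary linear algebra, each iteration consists of at most one oracle call and the minimization of a strictly convex quadratic on $S$.*

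**Proof.** Assume that $0\notin E$, since otherwise there is nothing to do. Let $h_0$ be the answer to the query $(0,0)$, scaled to unit length. Choose an orthonormal basis $q_1=h_0,q_2,\dots,q_d$ and put

$$\eta=\frac{\gamma\varepsilon}{8T},\qquad\delta=\frac{\varepsilon}{4d},\qquad g_i=h_0+\eta q_i,\qquad p=\delta\sum_i g_i .$$

Then $\|g_i\|\le2$, $\langle c,g_i\rangle\ge\gamma/2$ and $\|p\|\le\varepsilon/2$.

We maintain $s\in S$ and a nonsingular matrix $B$. Its columns $b_i$ are nonnegative combinations of the answers and of $g_1,\dots,g_d$, and

$$B\mathbf 1=s+p. \tag{7}$$

Initially $s=0$ and $b_i=\delta g_i$, so that $|\det B|\ge(\delta\eta)^d$.

Eq. (7) gives $\langle c,B\mathbf 1\rangle\le2T$. This has two consequences. First, the total coefficient of the $g_i$ in $B\mathbf 1$ is at most $4T/\gamma$. Replacing each $g_i$ by $h_0$ therefore yields a nonnegative combination $v$ of the answers with $\|s-v\|\le\varepsilon$. We may thus stop as soon as $s\in E$.

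Second, $\|b_i\|\le(4/\gamma)\langle c,b_i\rangle\le8T/\gamma$. So $|\det B|$ never exceeds $(16\Gamma)^{2d}$ times its initial value. It remains to describe an iteration that either stops or increases $\ln|\det B|$ by at least $1/(256d^3)$.

Find $\xi$ that solves

$$\text{minimize }\ \|\xi-\mathbf 1/(4d)\|^2\quad\text{subject to }\ s+B\xi\in S. \tag{8}$$

Comparison with $\xi=0$ gives $2d\|\xi\|^2\le\langle\mathbf 1,\xi\rangle$, and hence $\|\xi\|\le1/2$. By (N2),

$$u=B^{-T}(\mathbf 1-4d\xi)$$

is a normal at $s+B\xi$. Replace $s$ by $s+B\xi$, and then each $b_i$ by $(1+\xi_i)b_i$. Eq. (7) is preserved. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, the increase in $\ln|\det B|$ is at least

$$\langle\mathbf 1,\xi\rangle-\|\xi\|^2\ge d\|\xi\|^2 .$$

If $s\in E$, stop. If $\|\xi\|\ge1/(16d^2)$, the iteration is complete.

In the remaining case, the new matrix satisfies $[B^Tu]_i=(1+\xi_i)(1-4d\xi_i)$, so that

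$$\|B^Tu-\mathbf 1\|_\infty\le\frac1{4d}.$$

Submit $(s,u)$, and scale the answer $h=B\zeta$ so that $\|\zeta\|_1=1$. Put $a=\sum_i\zeta_i$. From $\langle B^Tu,\zeta\rangle\le0$ we obtain $a\le1/(4d)$.

Since $\langle c,h\rangle>0$, some component of $\zeta$ is positive. The positive components add up to $(1+a)/2$, so the largest one, $\zeta_j$, is at least $(1+a)/(2d)$. Therefore

$$\sum_{i\ne j}\zeta_i\le a-\frac{1+a}{2d}\le-\frac1{4d}.$$

Put $t=1/(8d)$. Multiply every $b_i$ by $1-t\zeta_i>0$, and then add $th$ to column $j$. The sum of the columns is unchanged, and the determinant is multiplied by

$$\prod_{i\ne j}(1-t\zeta_i)\ge\exp\Big(\frac t{4d}-t^2\Big)=\exp\Big(\frac1{64d^2}\Big).$$

This completes the iteration and the proof. $\square$

**Remark.** A local minimizer of Eq. (8) whose value is no larger than that of $\xi=0$ is enough for this proof. If $S$ is a union of polynomially many given polyhedra, Eq. (8) amounts to polynomially many convex quadratic programs.

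We now turn to complementarity. Put $V_k=\{z\in\mathbb R^k\mid\min_i z_i=0\}$.

**Lemma 2.1.** *If $u$ is a normal to $V_k$ at $z$, then $\langle u,z\rangle=0$, and either $u\ge0$ or $u\le0$.*

**Proof.** If $z_i>0$, then (N1) with $v=\pm e_i$ gives $u_i=0$. This proves the first assertion. It also proves the second when only one component of $z$ vanishes. If two or more vanish, (N1) applies with $v=e_i$ for every $i$, so $u\le0$. $\square$

Write $G=[AM,\ -AN]$ and $P=\{z=(x,y)\in\mathbb R^{2n}\mid Gz\ge b\}$. Row sufficiency supplies a recession direction of $P$ for each sign vector.

**Lemma 2.2.** *Assume Eq. (3). For every index $j$ and every $\sigma\in\{-1,1\}^n$ with $\sigma_j=1$, there is $h=(h^x,h^y)$ such that*

$$Gh\ge0,\qquad\sigma\circ h^x\le0,\qquad\sigma\circ h^y\le0,\qquad h^x_j+h^y_j=-1. \tag{9}$$

**Proof.** Otherwise the three inequalities imply $h^x_j+h^y_j\ge0$. By Farkas' lemma, there are $\lambda,\mu,\nu\ge0$ such that $w=A^T\lambda$ satisfies

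$$M^Tw=e_j+\sigma\circ\mu,\qquad -N^Tw=e_j+\sigma\circ\nu .$$

Component $i$ of $(M^Tw)\circ(N^Tw)$ equals $-\mu_i\nu_i\le0$ for $i\ne j$. Component $j$ equals $-(1+\mu_j)(1+\nu_j)<0$. This contradicts Eq. (3). $\square$

**Theorem 2.3.** *Let the entries of $M,N,A,b$ be integers of absolute value at most $H\ge1$. Suppose that $M,N,H$ are known and that $\mathcal C$ is given by a separation oracle. There is a procedure that returns an exact solution of Eq. (1), or correctly reports that the problem is infeasible or that Eq. (3) fails. It accesses $\mathcal C$ only to solve $O(n^3\log(2mnH))$ linear programs in $2n$ variables. The number of oracle calls is polynomial in $n$ and $\log(2mH)$.*

**Proof.** Put $\Delta=((2n+1)mH^2)^{2n+1}$. Every linear system below has at most $2n+1$ variables and integer data bounded by $mH^2$. By Cramer's rule, the nonzero coordinates of its vertices have absolute value between $1/\Delta$ and $\Delta$.

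Find a vertex $z^0=(x^0,y^0)$ of $P\cap\mathbb R^{2n}_+$, or report infeasibility. Let $J=\{i\mid x_i^0y_i^0=0\}$. If $z^0$ is not a solution, choose $j\notin J$. We shall find a vertex that is complementary on $J\cup\{j\}$. After at most $n$ such phases the problem is solved.

Define

$$Y=\{(x,y)\ge0\mid x_iy_i=0\text{ for }i\in J\},$$

$$S=Y-z^0,\qquad E=\{(x,y)\in Y\mid x_jy_j=0\}-z^0,\qquad c=-(e_j,e_j)/\sqrt2 .$$

Then $0\in S$, and $\langle c,s\rangle\le T=2\Delta$ on $S$.

Let $u$ be a normal at a point of $S\setminus E$, and let $u_i\in\mathbb R^2$ be its block for the pair $(x_i,y_i)$. The set $Y$ is a product of copies of $V_2$ and $\mathbb R^2_+$. By (N1), (N3) and Lemma 2.1, each $u_i$ is nonnegative or nonpositive. Moreover $u_j=0$, because $x_j,y_j>0$ at the point in question. So there is a sign vector $\sigma$ with $\sigma_j=1$ and $\sigma_iu_i\ge0$ for all $i$.

If Eq. (9) has no solution, report that Eq. (3) fails. Otherwise its solution set lies in an orthant and therefore has a vertex $h$. The sign conditions give $\langle u,h\rangle\le0$. Also

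$$\langle c,h\rangle=1/\sqrt2,\qquad\|h\|\le\sqrt{2n}\,\Delta .$$

Thus one linear program answers a call to a direction oracle with $\gamma=1/(2\sqrt n\,\Delta)$.

Apply Theorem 2.1 with $\varepsilon=1/(2\Delta)$. After $O(n\log\Delta)$ linear programs we have $z\in Y$, complementary at $j$, and a vector $v$ with

$$Gv\ge0,\qquad\|z-(z^0+v)\|\le\varepsilon .$$

Let $I$ be the set of coordinates at which $z$ vanishes, and consider

$$\text{minimize }\ t\quad\text{subject to }\ z'\in P,\quad z'\ge-t\mathbf 1,\quad z'_i\le t\ (i\in I),\quad t\ge0 .$$

The point $(z^0+v,\varepsilon)$ is feasible. The feasible region contains no line, so the optimum is attained at a vertex. Its value is less than $1/\Delta$ and hence is zero. Therefore the face

$$\{z'\in P\cap\mathbb R_+^{2n}\mid z'_i=0\text{ for }i\in I\}$$

is nonempty. One more linear program finds a vertex of this face, which is complementary on $J\cup\{j\}$.

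In all, $O(n^2\log\Delta)=O(n^3\log(2mnH))$ linear programs are solved. We now use the following theorem [19, Chapter 6]. For a pointed rational polyhedron with a separation oracle, a vertex can be found, or emptiness established, with a number of calls polynomial in the dimension and in a bound on the encoding length of each inequality.

The oracle for $\mathcal C$ separates over $P$. It also separates over $Gh\ge0$. Indeed, the slacks of $z^0$ are at most $\Delta^2$. If $h$ has common denominator $q$, the rows violated by $z^0+2q\Delta^2h$ are therefore exactly those in which $Gh$ is negative. This proves the last assertion. $\square$

**Remark.** A hypothesis such as Eq. (3) is needed, as the standard cube with its corners cut off shows. Choose $M,N$ so that $Mx-Ny=(x,y)$. For $v\in\{0,1\}^n$, define $\mathcal C_v$ by $x+y=\mathbf 1$, $x,y\ge0$ and

$$2\sum_{i:\,a_i=0}x_i+2\sum_{i:\,a_i=1}y_i\ge1\qquad\text{for all }a\in\{0,1\}^n\setminus\{v\}.$$

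The only solution is $(v,\mathbf 1-v)$. On the cube, the inequality indexed by $a$ says that $\|x-a\|_1\ge1/2$, so a point of the cube violates at most one of the $2^n$ possible inequalities. Let the oracle check the common constraints first and then answer as if all $2^n$ inequalities were present. Each call excludes at most one $v$. Hence $2^n-1$ calls are needed to determine the solution.

Next we consider an arbitrary nonempty closed set $Z\subset\mathbb R^d$.

**Definition 2.2.** A *response oracle* for $Z$ receives $z\in Z$ and a normal $u$ at $z$. It returns $g$ with $\|g\|\le1$ and $\langle u,g-z\rangle\le0$.

For small $t>0$, the point $z$ is the unique point of $Z$ nearest to $z+tu$. Hence Blackwell's condition [9] provides such an oracle for vector payoffs in the unit ball, whatever the opponent plays.

**Theorem 2.4.** *Let $0<\varepsilon\le1$. For every nonempty closed $Z\subset\mathbb R^d$ with a response oracle, there is a procedure that finds a convex combination of responses within $\varepsilon$ of $Z$ using at most*

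$$6(d+1)\ln\frac{23(d+1)}{\varepsilon}$$

*calls. For $d\ge2$ and $Z=\{0\}$, every procedure needs at least $(d-1)\log_2\big(1/(\varepsilon\sqrt{8d})\big)$ calls against some oracle. Thus the worst-case number of calls is $\Theta(d\log(1/\varepsilon))$ for $d\ge2$ and $\varepsilon\le1/(8d)$.*

**Proof.** Let $z_0$ be a point of $Z$ of least norm. By (N2), $-z_0$ is a normal at $z_0$. The existence of a response gives $\|z_0\|^2\le\|z_0\|$, so $\|z_0\|\le1$. Put $\delta=\varepsilon/4$ and

$$S=\{(tz-\delta z_0,\ t-\delta)\mid z\in Z,\ \delta\le t\le1\}\subset\mathbb R^{d+1}.$$

This set is closed and contains $0$. Let $E$ be its part with $t=1$, and take $c=e_{d+1}$, $T=1$ and $\gamma=1/\sqrt2$.

Let $(u,u_0)$ be a normal at the point with parameters $z$ and $t<1$. Varying $z$ with $t$ fixed shows that $u$ is a normal to $Z$ at $z$. Increasing $t$ and using (N1) gives $\langle u,z\rangle+u_0\le0$. The response $g$ to $(z,u)$ therefore satisfies $\langle u,g\rangle+u_0\le0$. So $h=(g,1)$ satisfies Eq. (4).

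Theorem 2.1, with tolerance $\delta$, uses at most the stated number of calls. It gives $z\in Z$ and coefficients $\alpha_j\ge0$ with

$$\Big\|(z-\delta z_0,\ 1-\delta)-\sum_j\alpha_j(g_j,1)\Big\|\le\delta .$$

Put $\alpha=\sum_j\alpha_j\in[1-2\delta,1]$ and $\bar g=\sum_j\alpha_jg_j/\alpha$. Then

$$\|z-\bar g\|\le\|z-\alpha\bar g\|+(1-\alpha)\le4\delta=\varepsilon .$$

The lower bound is the usual bisection argument of convex programming [15]. The oracle maintains a box, initially $[-1,1]^{d-1}$, and visits its coordinates cyclically. At a new query $u$, let $i$ be the current coordinate and $\mu$ the midpoint of the corresponding side. The oracle returns

$$g=\pm(e_i-\mu e_d)/\sqrt2,$$

with the sign chosen so that $\langle u,g\rangle\le0$. It keeps the half of the box where $\langle(w,1),g\rangle\ge0$.

After $k$ calls, the center $w$ of the box satisfies

$$\langle(w,1),g\rangle\ge2^{-\lceil k/(d-1)\rceil}/\sqrt2$$

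for every response $g$. Since $\|(w,1)\|\le\sqrt d$, every convex combination of responses has norm at least $2^{-k/(d-1)}/\sqrt{8d}$. The bound follows. $\square$

Finally, consider a finite game in which player $i$ has $k_i$ actions and a payoff $f_i$ with values in $[0,1]$. Put $D=\sum_ik_i$. For a distribution $\mu$ on action profiles, define $W(\mu)\in[-1,1]^D$ by

$$W_{ij}(\mu)=\mathbb E_{a\sim\mu}\big[f_i(a)-f_i(j,a_{-i})\big].$$

Following Ref. [12], where the notion is credited to Hartline, Wang and Zhang, we call $\mu$ an *$\varepsilon$-information-value-free coarse correlated equilibrium* if

$$\big|\min_jW_{ij}(\mu)\big|\le\varepsilon\qquad\text{for every player }i. \tag{10}$$

An *expected-payoff query* submits a product distribution $\pi$ and receives the expected payoff of every action of every player against it. This determines $W(\pi)$.

**Theorem 2.5.** *For $0<\varepsilon\le1/2$, a mixture of product distributions satisfying Eq. (10) can be found with $O(D\log(D/\varepsilon))$ expected-payoff queries. The queried probabilities and the mixture weights have $O(\log(D/\varepsilon))$ bits. If all payoffs are multiples of $1/q$ for a known integer $q$, then $O(D^2\log(2Dq))$ queries suffice for $\varepsilon=0$.*

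**Proof.** Let $Z$ be the cone $\prod_iV_{k_i}$, and let $u$ be a normal at $z\in Z$. By (N3) and Lemma 2.1, $\langle u,z\rangle=0$ and each block has the form $u_i=\lambda_i\pi_i$, with $\lambda_i\in\mathbb R$ and $\pi_i$ a probability vector. Let $\pi$ be the product of the $\pi_i$. The identity behind regret matching [20],

$$\sum_j\pi_{ij}W_{ij}(\pi)=0,$$

shows that $W(\pi)\in u^\perp$.

Round the $\pi_i$ to probability vectors $\tilde\pi_i$ with $O(\log(D/\varepsilon))$ bits and total $\ell_1$ error at most $\varepsilon/(3\sqrt D)$. Then $\|W(\tilde\pi)-W(\pi)\|\le\varepsilon/3$. Query $\tilde\pi$, and let $g$ be the orthogonal projection of $W(\tilde\pi)/\sqrt D$ on $u^\perp$. This defines a response oracle for $Z$, and

$$\|\sqrt D\,g-W(\tilde\pi)\|\le\varepsilon/3 .$$

Apply Theorem 2.4 with tolerance $\varepsilon/(3\sqrt D)$, and mix the queried distributions with the resulting weights. The mixture $\mu$ satisfies $\operatorname{dist}(W(\mu),Z)\le2\varepsilon/3$. Rounding the weights with $\ell_1$ error at most $\varepsilon/3$ gives Eq. (10).

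For the exact statement we pass to pure profiles and round, in the spirit of Refs. [12,21]. Put $\Delta=((D+2)q)^{D+2}$ and $\varepsilon=1/(2\Delta)$. By Carathéodory's theorem, reduce the mixture to at most $D+1$ components without changing $W(\mu)$. For each player in turn, split every component according to that player's action, query the new product distributions, and reduce again. After at most $D(D+1)$ further queries, the same vector $W(\mu)$ is realized on at most $D+1$ pure profiles.

For each $i$, let $j_i$ attain the minimum in Eq. (10). Over distributions $\nu$ on these profiles, solve

$$\text{minimize }\ t\quad\text{subject to }\ W(\nu)\ge-t\mathbf 1,\quad W_{ij_i}(\nu)\le t\ \text{ for all }i.$$

The optimal value lies in $[0,\varepsilon]$ and is attained at a vertex. After multiplication by $q$, the data are integers bounded by $q$, and there are at most $D+2$ variables. By Cramer's rule, a positive value would be at least $1/\Delta$. Hence the value is zero, and an optimal $\nu$ is an exact equilibrium. $\square$

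Hubáček and Yogev [5] showed that CLS contains a problem, End-of-Metered-Line, whose instances are functions on $k$-bit strings and which requires exponentially many evaluations of those functions. Call a reduction from this problem to Eq. (10) *black-box* if it meets two conditions:

- The numbers $D$ and $\log(1/\varepsilon)$ are polynomial in $k$.
- Setting up the game, answering an expected-payoff query of polynomial length, and recovering a solution from an equilibrium of polynomial length each use polynomially many evaluations.

**Corollary 2.6.** *(a) There is no black-box reduction from End-of-Metered-Line to Eq. (10).*

*(b) If the payoffs are multiples of $1/q$, for a commonly known $q$, and each player knows only his own payoff function, the players can find an exact information-value-free coarse correlated equilibrium by exchanging a number of bits polynomial in $D$ and $\log(2q)$.*

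**Proof.** A reduction as in (a), followed by Theorem 2.5, would solve End-of-Metered-Line with polynomially many evaluations. For (b), all players simulate the procedure of Theorem 2.5. At each query, every player announces his own expected payoffs, which are rational numbers of polynomial length. $\square$

For ordinary correlated equilibria, the analogue of (b) is due to Hart and Mansour [22].

## 3. Conclusions

In Ref. [2], row sufficiency serves to rule out the multiplier of a spurious stationary point. We have used the same mechanism with a merit function whose multipliers are centers of gravity. Each multiplier that is ruled out then removes a fixed fraction of the remaining weight. This gives polynomial oracle complexity for feasible row-sufficient problems with integer data. It also shows that, at high accuracy, nonconvex approachable sets need the same order of responses as convex ones in the worst case.

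We have not bounded the running time for the XLCP or for games. Theorem 2.2 isolates the remaining difficulty in the explicit least squares problem (8), which does not involve the oracle. Whether explicitly given row-sufficient problems can be solved in polynomial time remains open. So does the conjecture of Ref. [12] in its original form, since Corollary 2.6 does not exclude reductions that encode the individual gates of a circuit in the game.
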